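\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{Polynomial Convergence Time via Negative Step Sizes\\
for One-Dimensional Deep Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From standard random initializations, gradient descent with a small constant
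step size needs $\exp(\Omega(k))$ iterations to minimize
$\frac12(\prod_{i=1}^k w_i-y)^2$ with $y<0$. We ask whether a step size
schedule, fixed before the initialization is drawn, can do better. We give one
explicit schedule, which alternates negative and positive steps, that converges
in $\mathrm{poly}(k)\log(1/\epsilon)$ iterations from both Xavier and
near-identity initializations. The objective never exceeds its initial value by
more than $1/k$. The negative steps are essential to this guarantee: A
nonnegative schedule needs $\exp(\Omega(k))$ iterations to match it, and
$\exp(k^{\Omega(1)})$ iterations merely to succeed with probability $0.6$,
without blowing up, from a Gaussian initialization.
\end{abstract}

\section{Introduction}

Vanishing gradients are among the oldest explanations for the difficulty of
training deep networks. They already appear in a depth-$k$ linear network with
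one neuron per layer, whose training problem under the squared loss is
\begin{equation}\label{eq:obj}
\min_{\bw\in\reals^k}F(\bw):=\frac12\left(\prod_{i=1}^k w_i-y\right)^2 .
\end{equation}
For $y<0$, \citet{shamir} proved that gradient descent spends $\exp(\Omega(k))$
iterations on the plateau where $\prod_i w_i\approx0$. This holds for Xavier
initialization with any constant step size up to $\exp(ck)$, and for
near-identity initialization with any sufficiently small constant step size.

The known remedies change the problem or give the algorithm more information.
One can widen the layers \citep{duhu,hxp}, or start from a specially designed
point \citep{wwm}. One can also let the step size react to the trajectory, as
adaptive methods do \citep{orvieto}. Recent analyses of warm-up likewise compute
the step size from the current objective value \citep{liu,alimisis}. This leaves
out the most common modification in practice, namely a \emph{schedule} of step
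sizes that is chosen in advance. Schedules are known to give polynomial speedups
on convex problems \citep{young,silver}. However, there is a clear reason to
doubt that they help with \eqref{eq:obj}. Under Gaussian initialization, the
logarithm of the gradient norm fluctuates by order $\sqrt k$. The appropriate
step size is therefore unknown up to a factor of $\exp(\Theta(\sqrt k))$, and a
step which barely moves one run makes another explode.

In this paper, we show that a fixed schedule nevertheless solves \eqref{eq:obj}
in polynomial time, if some of its steps go uphill (\thmref{thm:main}). The
schedule alternates negative and positive steps of nearly equal magnitude. The
magnitude first grows geometrically and then shrinks back. The same schedule
works for both initializations and does not depend on $y$. The objective values
converge at a linear rate, and never rise noticeably above the initial value.
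Informally, the alternation creates an artificial attractor whose location is
set by the step size. The schedule lowers this attractor into the plateau, where
it captures the iterate, and then lifts the iterate out.

We also prove that nonnegative schedules cannot do this. If the objective is not
allowed to blow up, they need $\exp(\Omega(k))$ iterations to handle the same
initial points (\thmref{thm:worst}), and $\exp(k^{\Omega(1)})$ iterations to
handle even $60\%$ of Gaussian initializations (\thmref{thm:random}). For a
truncated squared loss, the latter bound needs no condition on blow-up. To the
best of our knowledge, these are the first polynomial-time guarantee for a
predetermined schedule on these instances, and the first superpolynomial
separation between signed and nonnegative schedules for a minimization problem.

The closest idea that we know of is due to \citet{shugart}, who use negative
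steps to make gradient descent-ascent converge on convex-concave min-max
problems. Our starting point is the same as theirs: Two opposite steps cancel to
first order, and leave a descent step on the squared gradient norm. For
minimization, this expansion is familiar from sharpness-aware minimization (SAM)
and gradient regularization \citep{foret,karakida}. It is also known that SAM
can be attracted to points which are not minima \citep{compagnoni,park}, which
is usually regarded as a failure mode. Our contribution is to move such an
attractor on purpose, and to prove that this substitutes for knowing the scale
of the gradient. For smooth convex minimization, \citet{yeliu} ask whether
negative steps can improve the best rate. Our objective is non-convex, so we do
not settle that question.

We stress that these results concern what schedules can do in principle. The
degree of our polynomial is very large, and we made no attempt to reduce it.
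Moreover, they cover scalar and diagonal layers, but not dense matrices (see
\secref{sec:multi}).

\section{Preliminaries}

\textbf{Notation.} Vectors are in bold, and $\norm{\cdot}$,
$\norm{\cdot}_\infty$ are the Euclidean and maximum norms. We write
$P(\bw)=\prod_i w_i$ and $\bg=\nabla P$, so that $g_j(\bw)=\prod_{i\neq j}w_i$.
For $A\subseteq\reals$, $|A|$ is its Lebesgue measure. The target $y<0$ is a
constant. Asymptotic notation hides factors depending only on $y$ and on the
constants in our assumptions, and $k$ is always taken to be large enough in
terms of these.

\textbf{Gradient Descent.} A \emph{schedule} is a sequence of real numbers
$\eta_1,\eta_2,\ldots$, which may depend on $k$ but not on the initial point
$\bw(1)$. It generates the iterates
\[
\bw(t+1)~=~\bw(t)-\eta_t\nabla F(\bw(t))
~=~\bw(t)+\eta_t\bigl(y-P(\bw(t))\bigr)\,\bg(\bw(t))~.
\]

\textbf{Random Initialization.} In \emph{Xavier} initialization, the $w_j(1)$
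are i.i.d.\ from a fixed distribution with mean $0$, variance $1$ and bounded
density. In \emph{near-identity} initialization, they are i.i.d.\ Gaussians with
mean $1$ and variance $k^{-b}$, for a constant $b\geq1$. The experiments of
\citet{shamir} correspond to $b=1$ and $b=2$.

\section{Convergence Time of Step Size Schedules}\label{sec:main}

We will use the following deterministic condition on the initial point.

\begin{assumption}\label{assump:init}
For a constant $a\geq1$, we have $\norm{\bw(1)}_\infty\leq k^a$, and the two
smallest of $|w_1(1)|,\ldots,|w_k(1)|$ differ by at least $k^{-a}$. In addition,
one of the following holds:
\begin{enumerate}
\item[(i)] $\norm{\bg(\bw(1))}_\infty\leq\exp(-\sqrt k)$.
\item[(ii)] $\bw(1)\in[\frac12,2]^k$ and $k^{-1/10}\leq P(\bw(1))\leq k^{1/10}$.
\end{enumerate}
\end{assumption}

Xavier initialization satisfies this with probability $1-\Ocal(k^{2-a})$. The
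first two conditions follow from Chebyshev's inequality and a union bound over
pairs of coordinates. Condition (i) follows from Markov's inequality, as
$\E|w_1(1)|<1$. Similarly, near-identity initialization satisfies the assumption
with probability $1-\Ocal(k^{2+b/2-a})$. Here (ii) follows from Gaussian tail
bounds and the inequality $|\log w-(w-1)|\leq(w-1)^2$ for $w\geq\frac12$. Thus,
choosing $a$ makes the failure probability smaller than any given inverse
polynomial.

\subsection{A Schedule with Negative Steps}

Let $n=2k^a$ and $\sigma=n^{-64}$. Let $N$ be the smallest integer with
$(1+\sigma^3)^N\geq n^{2k}$, and set $h_r=(1+\sigma^3)^{\min\{r,2N-r\}}$ for
$0\leq r\leq 2N$. Our schedule consists of one initial step, then $2N$ pairs of
steps, and then a constant step size:
\begin{equation}\label{eq:schedule}
k^{-1/2},\quad
-h_0,\,(1+\sigma)h_0,\quad\ldots,\quad-h_{2N-1},\,(1+\sigma)h_{2N-1},\quad
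\sigma,\,\sigma,\,\sigma,\ldots
\end{equation}

\begin{theorem}\label{thm:main}
There is a numerical constant $C$ such that the following holds. For every
$\bw(1)$ satisfying Assumption \ref{assump:init}, gradient descent with the
schedule in \eqref{eq:schedule} satisfies $F(\bw(t))\leq F(\bw(1))+1/k$ for all
$t$. Moreover, for every $\epsilon>0$,
\[
F(\bw(t))\leq\epsilon\qquad\text{for all }~t\geq
k^{Ca}\max\{1,\log(1/\epsilon)\}~.
\]
\end{theorem}

All theorems are proved in \secref{sec:proofs}. To see why the schedule works,
change variables so that $y=1$. On the plateau, two steps of sizes $-\sigma\rho$
and $(1+\sigma)\sigma\rho$ nearly amount to one gradient step of size $\sigma^2$
on
\begin{equation}\label{eq:H}
H_\rho(\bw)~:=~-\rho P(\bw)+\frac{\rho^2}{2}\norm{\bg(\bw)}^2 .
\end{equation}
Where $\rho\norm{\bg}$ is tiny, the first term dominates and we get ordinary
gradient descent. When the iterate picks up speed, the second term acts as a
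brake. The two terms balance in a well: Along the ray $\bw=(x,\ldots,x)$, $x>0$,
the minimum of $H_\rho$ is at $x^{k-2}=1/((k-1)\rho)$. As $\rho$ grows, the well
sinks into the plateau, and at some unknown time it captures the iterate. From
then on the iterate follows the well, so the scale of its gradient is dictated
by the schedule rather than by the initialization. Decreasing $\rho$ then
carries it to a region where a constant step size suffices. The main difficulty
is that the brake also pulls towards the saddle points $\{\bg=0\}$. We must show
that it neither prevents the product from changing sign, nor drags the iterate
out of the well later.

The largest steps in \eqref{eq:schedule} are exponential in $k$, and this cannot
be avoided. The proof of Theorem 1 in \citet{shamir} only bounds the length of
each update, so it applies to any schedule with $|\eta_t|\leq\exp(ck)$.

\subsection{Nonnegative Schedules}

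With nonnegative steps, even a much weaker guarantee takes exponential time.

\begin{theorem}\label{thm:worst}
Fix a nonnegative schedule and an integer $T$. Suppose that from every $\bw(1)$
satisfying Assumption \ref{assump:init}, we have $F(\bw(t))\leq2^k$ for all
$t\leq T$, and $F(\bw(t))\leq y^2/4$ for some $t\leq T$. Then
$T\geq\exp(\Omega(k))$.
\end{theorem}

The reason is that nonnegative steps cannot synchronize different runs. While
some runs have left the plateau and others have not, there is a run which is
halfway out, and it cannot tolerate a large step. One might hope to sacrifice
such runs, since at any given time they are rare. The next theorem shows that
this does not lead to polynomial time either.

\begin{theorem}\label{thm:random}
Let $\bw(1)$ be a standard Gaussian vector. For every nonnegative schedule and
all $T,B\geq1$,
\[
\Pr\left(\exists t\leq T:~F(\bw(t))\leq\frac{y^2}{4}~\text{ and }~
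\max_{r\leq t}F(\bw(r))\leq B\right)
~\leq~\frac12+\Ocal\left(\frac{\log\log(kTB)}{\log k}\right).
\]
In particular, probability $0.6$ requires
$\max\{T,B\}\geq\exp(k^{\Omega(1)})$. The same holds for gradient descent on
$\psi\circ F$ in place of $F$, where $\psi$ is smooth and nondecreasing, equals
the identity on $[0,y^2]$, and is constant on $[2y^2,\infty)$.
\end{theorem}

The term $\frac12$ appears because we only analyze the runs whose product starts
with the \emph{correct} sign. We show that a typical such run either stays on
the plateau or jumps far past the minimum. The key fact is that, on the plateau,
both $\log|P(\bw(t))|$ and $1/|P(\bw(t))|$ are essentially convex functions of
the logarithm of the initialization scale, whatever the schedule. As a result,
any step which substantially advances some runs makes a proportional number of
other runs overshoot.

The truncated objective $\psi\circ F$ is bounded, so for it the condition
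involving $B$ can be dropped. Under Xavier initialization, \thmref{thm:main}
applies to $\psi\circ F$ unchanged, since its iterates stay in $\{F<y^2\}$. This
gives an unconditional separation. For $F$ itself, we expect some condition on
blow-up to be necessary, because a nonnegative schedule could overshoot on
purpose and then descend with tiny steps. We do not analyze such schedules here.

\section{Multi-Dimensional Networks}\label{sec:multi}

Since the schedule ignores the trajectory, it can serve many problems at once.
Consider $\frac12\norm{W_1\cdots W_k+I}_F^2$ over $d\times d$ matrices, with a
diagonal initialization. As noted by \citet{shamir}, gradient descent then
splits into $d$ copies of \eqref{eq:obj} that share a step size. If each copy
satisfies Assumption \ref{assump:init}, \thmref{thm:main} gives accuracy
$\epsilon$ after $k^{Ca}\max\{1,\log(d/\epsilon)\}$ iterations. This holds even
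if the initial gradients of the copies differ by exponential factors. When $d$
is polynomial in $k$ and $a$ is large enough, a union bound covers both of our
random initializations of the diagonal entries.

We do not know whether an analogous schedule exists for narrow dense layers. Our
proof uses that the higher derivatives of $P$ are at most polynomially larger
than its gradient along the trajectory, and this need not hold for products of
matrices.

\section{Proofs}\label{sec:proofs}

For any schedule, three changes of variables map trajectories to trajectories.
The first is permuting the coordinates. The second is negating one coordinate
together with $y$, as in \citet{shamir}. The third is multiplying $\bw$ by
$|y|^{-1/k}=1+o(1)$. This replaces $y$ by its sign, divides $F$ by $y^2$, and
multiplies all step sizes by $\mu:=|y|^{2-2/k}=\Theta(1)$. We therefore
\emph{normalize} to $y=1$, and remain free to permute coordinates and to negate
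any two of them.

We also note that if $\bw$ has positive coordinates, $P=P(\bw)\leq1$ and
$\lambda\geq0$, then by superadditivity of the geometric mean,
\begin{equation}\label{eq:gm}
P(\bw+\lambda\bg(\bw))~=~P\prod_j\left(1+\frac{\lambda P}{w_j^2}\right)
~\geq~P\left(1+\lambda P^{1-2/k}\right)^k~\geq~P(1+\lambda P)^k .
\end{equation}

\subsection{Proof of \thmref{thm:main}}

Call $\bw$ \emph{ordered} if $|w_1|\leq w_2\leq\cdots\leq w_k$. In that case
$g_1=\norm{\bg}_\infty$. We normalize so that $\bw(2)$ is ordered. Let
$\rho_r=\mu h_r/\sigma$. The $r$-th pair then has step sizes $-\sigma\rho_r$ and
$(1+\sigma)\sigma\rho_r$, and
\[
\mu/\sigma=\rho_0=\rho_{2N}\leq\rho_r\leq\rho_N~,\qquad
n^{2k}\leq\rho_N\leq n^{3k}.
\]
Write $\bw^r=\bw(2r+2)$ for the iterate after $r$ pairs, and
$\gamma_r=\rho_r g_1(\bw^r)$.

\begin{lemma}\label{lem:first}
The point $\bw^0$ satisfies $w_k\leq n$, $w_1+w_2\geq1/n$ and
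$g_1\leq\sigma^2$.
\end{lemma}
\begin{proof}
We examine the first step in the original variables. In case (i), the smallest
magnitude of a coordinate is at most $1$, so $|P|\leq e^{-\sqrt k}$, and each
coordinate moves by at most $e^{-\sqrt k}$. All other magnitudes are at least
$k^{-a}$, so their product, which is $\norm{\bg}_\infty$, at most doubles.

In case (ii), the step is $w_j\mapsto w_j-s/w_j$, where $s=k^{-1/2}(P-y)P$ lies
between $\Omega(k^{-0.6})$ and $\Ocal(k^{-0.3})$. It keeps the coordinates in
$[\frac14,2]$, widens the gaps between them, and multiplies $P$ by at most
$e^{-sk/4}$. Afterwards, $\norm{\bg}_\infty\leq\exp(-\Omega(k^{0.4}))$.

In both cases the claim follows, since $n=2k^a$ and normalization rescales by
$1+o(1)$.
\end{proof}

\begin{lemma}\label{lem:pair}
Fix $r<2N$, and write $\bw,\bw',\rho,\gamma$ for
$\bw^r,\bw^{r+1},\rho_r,\gamma_r$. Suppose that $\bw$ is ordered,
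$w_2\geq\delta\geq n^{-7}$ and $\gamma\leq2$. With $K=k/\delta$, the following
hold:
\begin{enumerate}
\item[(a)] $w_2\leq1$, and $|P|=\Ocal(\sigma)$ at $\bw$ and at the next two
iterates. Moreover, $\bw'$ is ordered, $(w'_k)^2-(w'_1)^2\leq w_k^2-w_1^2$, and
$\gamma_{r+1}\leq2\gamma$.
\item[(b)] $\norm{\bw'-\bw-\sigma^2\rho\,\bg(\bw)}_\infty\leq
\sigma^2\gamma\left(3\gamma K+\Ocal(\sigma K^2)\right)$.
\item[(c)] $H_{\rho_{r+1}}(\bw')\leq H_\rho(\bw)-\sigma^2\norm{\nabla
H_\rho(\bw)}^2+\Ocal(\sigma^3K^4)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $w_2^{k-1}\leq g_1\leq2/\rho<1$, so $\delta\leq w_2\leq1$. Consider the
cube $\norm{\bv-\bw}_\infty\leq1/K$. On it,
$|v_j|\leq(1+1/k)\max\{w_j,w_2\}$ for all $j$. Hence every partial derivative of
$\rho P$ of order $m\geq1$ is at most $3\gamma\delta^{1-m}$ in absolute value,
and $|\rho P|\leq6\gamma$. In particular, $P$ and the entries of $\bg$ are
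$\Ocal(\sigma)$ on the cube.

Let $V=\rho(1-P)\bg$. On the cube, the following bounds hold entrywise:
\[
V=\rho\bg+\Ocal(\sigma\gamma),\qquad
DV=\rho\nabla^2P+\Ocal(\sigma\gamma/\delta),\qquad
D^2V=\Ocal(\gamma/\delta^2).
\]
The intermediate iterate $\bw^+=\bw-\sigma V(\bw)$ lies in the cube, since
$K\leq n^8$. By Taylor's theorem,
$V(\bw^+)=V(\bw)-\sigma\rho^2\nabla^2P\,\bg+\Ocal(\sigma^2\gamma K^2)$ entrywise,
where the derivatives of $P$ are taken at $\bw$. Also,
$\norm{\rho^2\nabla^2P\,\bg}_\infty\leq3\gamma^2K$. Substituting into
$\bw'=\bw^++\sigma(1+\sigma)V(\bw^+)$ gives
\begin{equation}\label{eq:pair}
\bw'-\bw~=~\sigma^2\left(\rho\bg-\rho^2\nabla^2P\,\bg\right)
+\Ocal(\sigma^3\gamma K^2)
~=~-\sigma^2\nabla H_\rho(\bw)+\Ocal(\sigma^3\gamma K^2).
\end{equation}
This proves (b). It also shows that $\norm{\bw'-\bw}_\infty=\Ocal(\sigma^2K)$.
Thus $\bw'$ lies in the cube, and
$\gamma_{r+1}/\gamma=1+\Ocal(\sigma^2K^2)\leq2$.

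Each of the two steps has the form $\bv'=\bv+\lambda\bg(\bv)$, with $\bv$ in the
cube and $|\lambda|=\Ocal(\sigma\rho)$. For $i\neq j$,
\[
v_i'\pm v_j'~=~(v_i\pm v_j)\Bigl(1\pm\lambda\prod_{l\neq i,j}v_l\Bigr),
\qquad\text{where}\quad
\Bigl|\lambda\prod_{l\neq i,j}v_l\Bigr|=\Ocal(\sigma/\delta)<1 .
\]
So the signs of all $v_i\pm v_j$ are preserved, and $|v_i^2-v_j^2|$ does not
increase. This completes (a).

Finally, on the cube the first and second partial derivatives of $H_\rho$ are
$\Ocal(K)$ and $\Ocal(K^2/k)$ respectively. By \eqref{eq:pair} and Taylor's
theorem,
\[
H_\rho(\bw')~\leq~H_\rho(\bw)-\sigma^2\norm{\nabla H_\rho(\bw)}^2
+\Ocal(\sigma^3kK^3+\sigma^4kK^4).
\]
Replacing $\rho$ by $\rho_{r+1}$ changes the left side by $\Ocal(\sigma^3k)$,
which proves (c).
\end{proof}

Let $\nu=n^{-12}$. We say that $\bw^r$ is \emph{captured} if it is ordered, and
satisfies $w_k^2-w_1^2\leq n^2$ and $H_{\rho_r}(\bw^r)\leq-\nu$.

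\subsubsection{Capturing the Iterate}

\begin{lemma}\label{lem:capture}
There is some $r\leq N$ such that $\bw^r$ is captured.
\end{lemma}
\begin{proof}
Let $\theta=n^{-7}$. By \lemref{lem:first}, $\gamma_0\leq\mu\sigma<\theta/2$.
Suppose that $\bw=\bw^r$ is ordered, $w_1+w_2\geq1/n$ and $\gamma_r<\theta$.
Then \lemref{lem:pair} applies with $\delta=1/(2n)$, so that $K\leq2n^2$. Write
$\Delta$ for the change over this pair. Since $g_j/g_1=w_1/w_j$ for $j\geq2$,
part (b) gives
\[
\Delta w_1=\sigma^2\gamma_r(1+e_1),\qquad
\Delta w_j=\sigma^2\gamma_r\left(\frac{w_1}{w_j}+e_j\right)\quad(j\geq2),
\qquad\text{with all }|e_j|\leq7n^{-5}.
\]
This has three consequences:
\begin{enumerate}
\item $\Delta w_1\geq\sigma^2\gamma_r/2$.
\item $\Delta(w_1+w_2)\geq\sigma^2\gamma_r\left(\frac{w_1+w_2}{w_2}
-14n^{-5}\right)>0$, because $w_2\leq1$.
\item If $w_1\leq n^{-4}$, then
$\Delta\log g_1\leq\sum_{j\geq2}\frac{\Delta w_j}{w_j}
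\leq\sigma^2\gamma_r k\,(4n^{-2}+14n^{-4})\leq\frac{10}{n}\Delta w_1$.
\end{enumerate}
By the second item and \lemref{lem:pair}(a), the points $\bw^r$ remain ordered,
with $w_1+w_2\geq1/n$ and $w_k^2-w_1^2\leq n^2$, up to and including the first
index $r_1$ with $\gamma_{r_1}\geq\theta$. We have $r_1\leq N$, since otherwise
$\gamma_N\geq n^{2k}(2n)^{-k}>\theta$. Also, $\gamma_{r_1}\leq2\theta$.

We claim that $w_1^{r_1}>n^{-4}$. If not, then by the first item, the third item
applies to all $r<r_1$. Let $r_0<r_1$ be the last index with
$\gamma_{r_0}<\theta/2$. Then $\gamma_r\geq\theta/4$ for $r_0\leq r<r_1$. As
$w_1$ stays in $[-1,1]$, the first item gives
$r_1-r_0\leq16/(\sigma^2\theta)$. Therefore
\[
\log2~\leq~\log\frac{\gamma_{r_1}}{\gamma_{r_0}}
~\leq~\frac{20}{n}+(r_1-r_0)\sigma^3~\leq~\frac{20}{n}+\frac{16\sigma}{\theta}~,
\]
which is false for large $k$. This proves the claim, and so
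\[
H_{\rho_{r_1}}(\bw^{r_1})~\leq~-\gamma_{r_1}w_1^{r_1}+\frac k2\gamma_{r_1}^2
~\leq~-n^{-11}+2n^{-13}~\leq~-\nu~.\qedhere
\]
\end{proof}

\subsubsection{Carrying the Iterate}

\begin{lemma}\label{lem:carry}
If $\bw=\bw^r$ is captured, then its coordinates are positive,
$\nu\leq\rho_rP(\bw)\leq2$, and $\sum_jw_j^{-2}\leq2/\nu$. If in addition
$r<2N$, then $\bw^{r+1}$ is captured.
\end{lemma}
\begin{proof}
Write $\rho=\rho_r$, $H=H_\rho(\bw)$ and $q=\rho P(\bw)$. Since $H\leq-\nu$, we
have $q\geq\nu$, so all coordinates are positive. Let $z_j=q/w_j^2$ and
$Z=\sum_jz_j$. By \eqref{eq:H},
\begin{equation}\label{eq:Hz}
H=-q\left(1-\frac Z2\right),\qquad
w_j\frac{\partial H_\rho}{\partial w_j}(\bw)=q\,(Z-z_j-1).
\end{equation}
Thus $Z<2$, which gives $\sum_jw_j^{-2}\leq2/\nu$ and hence $w_1\geq n^{-7}$. It
also gives $\rho w_1^k\leq q\leq2w_1^2$. It follows that $w_1\leq1$, $q\leq2$,
$\gamma_r=q/w_1\leq2$ and $w_k\leq2n$. This proves the first statement.

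For $r<2N$, we can now apply \lemref{lem:pair} with $\delta=n^{-7}$. By part
(a), we only need to check that $H_{\rho_{r+1}}(\bw^{r+1})\leq-\nu$. The error
term in part (c) is $\Ocal(\sigma^3n^{32})=\Ocal(\sigma^2n^{-32})$. So we are
done if either $H\leq-2\nu$ or $\norm{\nabla H_\rho(\bw)}\geq n^{-15}$.

Suppose that neither holds. By \eqref{eq:Hz}, for all $j$,
\[
|Z-z_j-1|~\leq~\frac{2n\cdot n^{-15}}{\nu}~\leq~\frac{1}{10k}~.
\]
Averaging over $j$ gives $|Z-\frac{k}{k-1}|\leq\frac1{5k}$. Hence
$Z\leq\frac43$, and $z_j\geq\frac1{2k}$ for all $j$. The first bound implies
$q\leq-3H\leq6\nu$. The second implies $w_j^2\leq2kq$, and so
$q/\rho=P(\bw)\leq(2kq)^{k/2}$. Together,
\[
\frac1\rho~\leq~2k\,(12k\nu)^{k/2-1}~\leq~2k\,n^{-5k+10}~<~n^{-3k},
\]
contradicting $\rho\leq n^{3k}$.
\end{proof}

\subsubsection{Putting Everything Together}

By Lemmas \ref{lem:capture} and \ref{lem:carry}, $\bw^{2N}$ is captured. Its
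coordinates are therefore positive, with
$\nu\sigma/\mu\leq P\leq2\sigma/\mu<1$ and $S:=\sum_jw_j^{-2}\leq2/\nu$. From
here on, the step size is $\eta=\mu\sigma$. While $P\leq1$, the coordinates do
not decrease, so $\eta S\leq1$ remains true. The next value of the product is
$P'=P\prod_j(1+\eta(1-P)P/w_j^2)$, which satisfies
\[
P+\eta(1-P)P^2S~\leq~P'~\leq~Pe^{1-P}~\leq~1 .
\]
Hence $P\leq1$ forever, and in particular $S\geq1$. Each iteration thus
multiplies $1-P$ by at most $1-\nu^2\sigma^3/\mu$. Since $N$ and
$1/(\nu^2\sigma^3)$ are bounded by fixed powers of $n$, the convergence bound
follows.

Finally, \lemref{lem:pair} applied to every pair, so $P\in[-\Ocal(\sigma),1]$
from the second iterate on. In the original variables, this means
$F(\bw(t))\leq y^2/2+\Ocal(\sigma)$ for $t\geq2$. Both cases of Assumption
\ref{assump:init} give $F(\bw(1))\geq y^2/2-|y|e^{-\sqrt k}$, so
$F(\bw(t))\leq F(\bw(1))+1/k$. \qed

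\subsection{Proof of \thmref{thm:worst}}

Normalize to $y=1$, absorbing $\mu$ into the schedule. For
$\lambda\in[\frac12,1]$, let $\bw_\lambda(t)$ be the trajectory from
$\lambda\cdot(\frac14,\frac12,\ldots,\frac12)$, and let
$P_\lambda(t)=P(\bw_\lambda(t))$. In the original variables, these initial
points satisfy Assumption \ref{assump:init}. So
$|P_\lambda(t)|=\Ocal(2^{k/2})$ for $t\leq T$, and each $P_\lambda$ reaches
$\frac14$ by time $T$. Let $t_0$ and $t_1$ be the first such times for
$\lambda=1$ and $\lambda=\frac12$ respectively. Recall that the coordinates of a
trajectory do not decrease as long as its product is at most $1$.

On the positive orthant, $\bg$ is monotone and homogeneous of degree $k-1$.
Since $2^{2-k}\leq1-P_1(t)$ for $t<t_0$, induction gives
$\bw_{1/2}(t)\leq\frac12\bw_1(t)$ coordinatewise for $t\leq t_0$. Therefore
$P_{1/2}(t_0)=\Ocal(2^{-k/2})$, and $t_1>t_0$.

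Fix $t$ with $t_0\leq t<t_1$. By continuity, there is some $\lambda$ with
$\max_{r\leq t}P_\lambda(r)=\frac14$, and by monotonicity
$P_\lambda(t)=\frac14$. Then \eqref{eq:gm} gives
$\frac14(1+3\eta_t/16)^k\leq P_\lambda(t+1)=\Ocal(2^{k/2})$, so
$\eta_t=\Ocal(1)$. The coordinates of $\bw_{1/2}(t)$ are at least $\frac18$, and
hence
\[
\frac{1}{P_{1/2}(t+1)}~\geq~\frac{\exp(-64k\eta_tP_{1/2}(t))}{P_{1/2}(t)}
~\geq~\frac1{P_{1/2}(t)}-\Ocal(k).
\]
As $1/P_{1/2}$ falls from $\Omega(2^{k/2})$ to at most $4$, we get
$T\geq t_1-t_0=\Omega(2^{k/2}/k)$. \qed

\subsection{Proof of \thmref{thm:random}}

Again normalize to $y=1$, absorbing $\mu$ into the schedule. Let
$L=3\log(kTB)$. We may assume that $L\leq k^{1/10}$, since otherwise the bound
is trivial. Condition on $P(\bw(1))>0$. This event has probability $\frac12$ and
is independent of the magnitudes of the coordinates. After negating pairs of
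coordinates, we may take all of them to be positive. It suffices to bound the
conditional probability of success by $\Ocal(\log L/\log k)$.

Write $\bw(1)=e^{\xi/k}\bv$, where $P(\bv)=1$ and $\xi=\log P(\bw(1))$. Fix
$\bv$, and call $\xi$ \emph{typical} if
\[
\xi\leq-k/2,\qquad\sum_jw_j(1)^{-1/3}\leq2k,\qquad\min_jw_j(1)\geq k^{-2}.
\]
A standard Gaussian $w$ has $\E\log|w|<-0.6$ and $\E|w|^{-1/3}<1.4$, and both of
these variables have finite variance. So by Chebyshev's inequality and a union
bound, the initialization is typical with probability $1-\Ocal(1/k)$.

We first study the dynamics without the factor $1-P$, namely
\[
\bx(1)=e^{\xi/k}\bv,\qquad\bx(t+1)=\bx(t)+\eta_t\bg(\bx(t)).
\]
Define the following functions of $\xi$:
\[
\phi_t=\log P(\bx(t)),\qquad\ell_t=-\phi_t,\qquad s_t=\eta_te^{\phi_t},\qquad
u_t=\phi_{t+1}-\phi_t=\sum_j\log\left(1+\frac{s_t}{x_j(t)^2}\right)\geq0 .
\]
Primes now denote derivatives in $\xi$. By \eqref{eq:gm},
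\begin{equation}\label{eq:ulower}
u_t\geq k\log(1+s_t)\qquad\text{whenever }\phi_t\leq0 .
\end{equation}

\begin{lemma}\label{lem:convex}
For every $t$, both $\phi_t$ and $e^{-\phi_t}$ are convex, and
$1\leq\phi_t'\leq\phi_{t+1}'$. Moreover, with $q_j=s_t/(s_t+x_j(t)^2)$,
\begin{equation}\label{eq:slope}
\phi_{t+1}'~\geq~\phi_t'\cdot\Bigl(1+\sum_jq_j-2\max_jq_j\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Each $x_j(t)$ is a polynomial in $e^{\xi/k}$ with nonnegative coefficients.
Hence $\log x_j(t)$ is nondecreasing and convex, and so is $\phi_t$. Let
\[
z_j=\frac{P(\bx(t))}{x_j(t)^2},\qquad M=\phi_t',\qquad D_j=(\log z_j)',\qquad
E_j=(\log z_j)'',
\]
and mark the same quantities at time $t+1$ by a superscript $+$. We show by
induction on $t$ that
\begin{equation}\label{eq:inv}
D_j\geq0,\qquad E_j+D_j^2\leq2MD_j,\qquad\phi_t''\leq M^2 .
\end{equation}
The last inequality says that $e^{-\phi_t}$ is convex. For $t=1$, we have $M=1$,
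$D_j=1-2/k$ and $E_j=\phi_1''=0$, so \eqref{eq:inv} holds.

For the inductive step, let $f_j=\log(1+\eta_tz_j)$. Then $f_j'=q_jD_j\geq0$,
and $f_j''=q_jE_j+q_j(1-q_j)D_j^2\leq2Mf_j'$. Since
$\phi_{t+1}=\phi_t+\sum_jf_j$, we get $M^+=M+\sum_jf_j'\geq M$ and
\[
\phi_{t+1}''~\leq~M^2+2M(M^+-M)~\leq~(M^+)^2 .
\]
Next, $\log z_j^+=\log z_j-f_j+\sum_{i\neq j}f_i$. Let
$A=\sum_{i\neq j}f_i'\in[0,M^+-M]$. Then $D_j^+=(1-q_j)D_j+A\geq0$, and
\[
E_j^+~\leq~(1-q_j)E_j+2MA~\leq~2MD_j^+-(1-q_j)D_j^2
~\leq~2MD_j^+-(D_j^+-A)^2 .
\]
Therefore $E_j^++(D_j^+)^2\leq2(M+A)D_j^+\leq2M^+D_j^+$, which completes the
induction.

Finally, $D_j=M-2(\log x_j)'$, where the terms $(\log x_j)'$ are nonnegative and
sum to $M$. Substituting this into $M^+=M+\sum_jq_jD_j$ gives \eqref{eq:slope}.
\end{proof}

\begin{lemma}\label{lem:regular}
There is a numerical constant $C\geq1$ such that the following hold at every
typical $\xi$ with $\phi_{t+1}(\xi)\leq L$:
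\begin{enumerate}
\item[(a)] $\phi_{t+1}'\geq\phi_t'\cdot\left(\frac{u_t}{C\log k}-1\right)$.
\item[(b)] If $0\leq\ell_t\leq k/4$, then $u_t\leq Cks_t$ and
$\phi_{t+1}'\geq\phi_t'\cdot(1+u_t/C)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Sigma_t=\sum_{r<t}s_r$. The recursion $x_j(t+1)=x_j(t)+s_t/x_j(t)$ implies
\[
\sqrt{2\Sigma_t}~\leq~x_j(t)~\leq~x_j(1)+\Sigma_t/x_j(1).
\]
In particular, $(2s_t)^{k/2}\leq e^{\phi_{t+1}}\leq e^L$, so $s_t\leq1$ and
$s_t/x_j(t)^2\leq k^4$. For $z\in[0,k^4]$ we have
$\log(1+z)\leq\Ocal(\log k)\frac{z}{1+z}$. Thus
$u_t\leq\Ocal(\log k)\sum_jq_j$, and (a) follows from \eqref{eq:slope}.

For (b), the inequality $\log(1+z)\leq6z^{1/6}$ and typicality give
\[
\frac k4~\leq~\phi_t-\phi_1~\leq~\sum_j\log\left(1+\frac{\Sigma_t}{x_j(1)^2}\right)
~\leq~12k\,\Sigma_t^{1/6}.
\]
Hence $x_j(t)=\Omega(1)$ for all $j$. This implies $u_t=\Ocal(ks_t)$,
$\sum_jq_j=\Omega(u_t)$ and $\max_jq_j=\Ocal(s_t)$. By \eqref{eq:ulower},
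$s_t\leq2u_t/k$, so (b) also follows from \eqref{eq:slope}.
\end{proof}

\begin{lemma}\label{lem:measure}
Let $I$ be a closed interval of length $\sqrt k$. Let $\Gcal$ be the set of
typical $\xi\in I$ such that $|\phi_t(\xi)|\leq L$ and $\phi_t'(\xi)\leq e^L$
for some $t$. Then $|\Gcal|=\Ocal(\sqrt k\log L/\log k)$.
\end{lemma}
\begin{proof}
Extend $I$ to the right by $\sqrt k$, and let $X_t$ be the set of points of the
extended interval where $\phi_t<0<\phi_{t+1}$. These sets are disjoint, so
$\sum_t|X_t|\leq2\sqrt k$. We will charge two kinds of progress at time $t$ to
$X_t$.

\emph{Long jumps.} Let $\Lambda=\log^2k$, and let $J_t$ be the set of typical
$\xi\in I$ with $\ell_t\geq\sqrt k$ and $-L\leq\ell_{t+1}\leq\ell_t/\Lambda$.
Suppose that it is nonempty. Let $\xi_0=\min J_t$, $\ell=\ell_t(\xi_0)$ and
$M=\phi_t'(\xi_0)$. Since $u_t(\xi_0)\geq\ell/2$, \lemref{lem:regular}(a) gives
$\phi_{t+1}'(\xi_0)=\Omega(M\ell/\log k)$. Also,
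$\phi_{t+1}(\xi_0)\geq-\ell/\Lambda$ and $L\leq\ell/\Lambda$. By convexity,
$\phi_{t+1}>L$ to the right of $\xi_0+\beta/M$, for some
$\beta=\Ocal(1/\log k)$. Thus $|J_t|\leq\beta/M$.

On the other hand, convexity of $e^{-\phi_t}$ gives
$e^{-\phi_t(\xi_0+h)}\geq e^\ell(1-Mh)>1$ for $0\leq h\leq1/(2M)$. So
$|X_t|\geq(\frac12-\beta)/M$. Summing over $t$,
\begin{equation}\label{eq:long}
\sum_t|J_t|~=~\Ocal(\sqrt k/\log k).
\end{equation}

\emph{Medium jumps.} For $\alpha\in[1/L,1]$, let $J_t(\alpha)$ be the set of
typical $\xi\in I$ with $\sqrt k\leq\ell_t\leq k/4$, $\phi_{t+1}\leq L$ and
$u_t\geq\alpha\ell_t$. Suppose that it is nonempty. Let $\xi_0$ be its minimum,
$\ell=\ell_t(\xi_0)$ and $m=4C/\alpha$. Let $\xi_1<\xi_2$ be the points where
$e^{\phi_t}$ equals $me^{-\ell}$ and $2me^{-\ell}$. Since $\phi_t'\geq1$ and
$\log(2m)<\sqrt k$, both lie in the extended interval, and $\phi_t(\xi_2)<0$.

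By \lemref{lem:regular}(b), $s_t(\xi_1)=m\,s_t(\xi_0)\geq4\ell/k$. By
\eqref{eq:ulower}, $u_t(\xi_1)\geq2\ell$, and so
$\phi_{t+1}(\xi_1)\geq\ell>L$. Therefore
$J_t(\alpha)\subseteq[\xi_0,\xi_1]$ and $[\xi_1,\xi_2]\subseteq X_t$. The convex
function $e^{-\phi_t}$ drops by at most $e^\ell$ on the first interval, and by
$e^\ell/(2m)$ on the second. Comparing slopes gives
$\xi_1-\xi_0\leq2m(\xi_2-\xi_1)$. So if $R_\alpha(\xi)$ is the number of times
$t$ with $\xi\in J_t(\alpha)$, then
\begin{equation}\label{eq:medium}
\int_IR_\alpha(\xi)\,d\xi~\leq~2m\sum_t|X_t|~=~\Ocal(\sqrt k/\alpha).
\end{equation}

\emph{Accounting.} Fix $\xi\in\Gcal\setminus\bigcup_tJ_t$, and let $t^*$ be a
time as in the definition of $\Gcal$. The sums below run over the times $t$ with
$\sqrt k\leq\ell_t\leq k/4$. All of them precede $t^*$, and so satisfy
$\phi_{t+1}\leq L$. Since $\ell_1\geq k/2$ and there are no long jumps, the first
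$\ell_t$ which is at most $k/4$ is at least $k/(4\Lambda)$. For the same reason,
$\alpha_t:=u_t/\ell_t\leq1-1/\Lambda$ at the times under consideration. Hence
\[
\log\frac{\sqrt k}{4\Lambda}~\leq~\sum_t\log\frac{\ell_t}{\ell_{t+1}}
~=~\sum_t\log\frac1{1-\alpha_t}~\leq~2\sum_t\alpha_t+R_{1/2}(\xi)\log\Lambda .
\]
If $\alpha_t\leq2/L$, then $\alpha_t\leq\frac2L\min\{1,u_t\}$, because
$\ell_t\geq L$. By \lemref{lem:regular}(b),
$\sum_t\min\{1,u_t\}=\Ocal(\log\phi_{t^*}')=\Ocal(L)$. These terms therefore
contribute $\Ocal(1)$ in total. If $\alpha_t>2/L$, then
$\alpha_t\leq2\int_{1/L}^1\mathbf{1}\{\alpha_t\geq\alpha\}\,d\alpha$. For large
$k$, we conclude that
\[
\frac{\log k}{4}~\leq~4\int_{1/L}^1R_\alpha(\xi)\,d\alpha
+R_{1/2}(\xi)\log\Lambda .
\]
By \eqref{eq:medium} and $\Lambda\leq L^2$, the integral of the right side over
$I$ is $\Ocal(\sqrt k\log L)$. Together with \eqref{eq:long}, this proves the
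lemma.
\end{proof}

We now return to the actual iterates. On the event in the theorem, there is a
first time $t\leq T$ with $P(\bw(t))\geq e^{-L}$, and at that time
$P(\bw(t))\leq1+\sqrt{2B}/|y|\leq e^L$. The same conclusion holds for
$\psi\circ F$. Its trajectory agrees with that of $F$ up to time $t$, and if
$P(\bw(t))>e^L$, then the gradient vanishes and the run never succeeds.

Let $\zeta=2e^{-L}$ and $\kappa=e^{-\zeta/k}$. For $r<t$, we have
$\kappa^{k-2}\leq1-e^{-L}\leq1-P(\bw(r))\leq1$. Since $\bg$ is monotone and
homogeneous of degree $k-1$, induction on $r\leq t$ gives the coordinatewise
bounds
\[
\bx(r)\big|_{\xi-\zeta}~\leq~\kappa\,\bw(r)\qquad\text{and}\qquad
\bw(r)~\leq~\bx(r)\big|_{\xi}~.
\]
Therefore $\phi_t(\xi-\zeta)\leq L$ and $\phi_t(\xi)\geq-L$. In other words,
$\xi$ lies in the interval $\phi_t^{-1}([-L,L])$, or at most $\zeta$ to its
right. The part of this interval where $\phi_t'>e^L$ has length at most
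$2Le^{-L}$. Thus, all typical successful $\xi\in I$ belong to $\Gcal$, apart
from a set of measure at most $T(\zeta+2Le^{-L})\leq1$.

It remains to pass from Lebesgue measure to probability. The vector $\bv$ is
determined by the direction of $\bw(1)$, which is independent of its norm. Given
$\bv$, the variable $\xi$ is thus a translate of $k\log\chi$, where $\chi$ has
the chi distribution with $k$ degrees of freedom. The density of $\log\chi$ is
proportional to $\exp(kx-e^{2x}/2)$. It is unimodal, and its maximum is
$\Ocal(\sqrt k)$ by Stirling's formula. So the conditional density $\pi$ of
$\xi$ is unimodal and bounded by $\Ocal(1/\sqrt k)$. If we partition $\reals$
into intervals $I$ of length $\sqrt k$, it follows that
$\sum_I\sup_I\pi=\Ocal(1/\sqrt k)$. By \lemref{lem:measure}, the probability
that $\xi$ is typical and successful is $\Ocal(\log L/\log k)$ for every $\bv$.
Averaging over $\bv$, and adding the $\Ocal(1/k)$ probability of an atypical
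initialization, proves the theorem. \qed

\end{document}
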